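\documentclass[letterpaper, 10 pt, conference, onecolumn]{ieeeconf}
\usepackage{amsmath, amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Hinf}{\mathcal{H}_{\infty}}
\newcommand{\rms}[1]{[\![#1]\!]}

\title{\LARGE \bf On the Regret Forced by an Incremental $\mathcal{H}_{\infty}$ Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $\Hinf$ controller can lose a fixed amount per step against the best linear controller in hindsight. We ask whether every equally insensitive controller must do so. We consider a known linear plant with full state measurement, quadratic cost and amplitude-bounded disturbances. We allow all deterministic causal controllers whose closed loop has incremental $\ell_2$ gain at most $\gamma$, and compare them with a class of linear controllers with exponentially fading memory. If the disturbance has at least two components and its preview has some value, the least regret over $T$ steps is $\Theta(T/\gamma^2)$, for $\gamma$ above the optimal $\Hinf$ level and up to $\sqrt T/\log T$. No finite incremental gain then permits sublinear regret. If the disturbance is scalar, sublinear regret is attained at every gain above $\sqrt2$ times the largest $\Hinf$ norm in the class, and no smaller universal factor suffices. If the input is also scalar and no benchmark matches the clairvoyant controller at any frequency, we find the exact gain at which regret changes from linear to sublinear.
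\end{abstract}

\section{INTRODUCTION}

The $\Hinf$ controller limits the effect of any finite-energy disturbance \cite{basar}, and it can be expensive on the disturbances that actually occur. Karapetyan, Iannelli and Lygeros \cite{source} measured this expense by regret. For initial states that admit a saddle point, they bounded the dynamic regret by $k_1\|\Delta w\|+k_2\|\Delta w\|^2$. Their \textit{disturbance-reality gap} $\Delta w$ is the actual disturbance minus the anticipated worst case. This describes one controller. It leaves open whether regret is a necessary price of robustness, or a defect of linear design that adaptation can remove.

Results from online learning suggest the second answer. Against linear controllers chosen in hindsight, regret $\tilde O(\sqrt T)$ is attainable for convex costs \cite{agarwal}, and polylogarithmic or logarithmic regret for quadratic or strongly convex costs \cite{foster,xu}. Such an algorithm inherits the worst-case cost bound of every benchmark, up to its regret. In \cite{bobw} this is used to combine sublinear regret with the optimal competitive ratio, up to an additive term. Linear designs have been compared with the clairvoyant controller in \cite{sabag,liu}.

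A linear $\Hinf$ controller guarantees more than a cost bound, however. Its responses to \textit{any} two disturbances differ by at most $\gamma$ times their gap. A simulation under any forecast therefore predicts the true trajectory, with an error proportional to the forecast error. For nonlinear systems this property is the incremental gain of Zames \cite{zames}, which is also imposed in recent learning-based design \cite{barbara}. Adaptation is known to be delicate without sufficient excitation: infinite-gain mechanisms \cite{rohrs} and bursting \cite{tsakalis} have been found in broad families of update laws. To our knowledge, the relation between regret and incremental gain over all causal controllers has not been determined.

We show that this relation depends on the dimension $p$ of the disturbance. The plant is known, controllers are deterministic, disturbances are bounded in amplitude, and the benchmark is a class of linear controllers with exponentially fading memory.

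\begin{itemize}
\item Let $p\ge2$, and suppose that the linear quadratic regulator (LQR) is not already clairvoyantly optimal. The least regret at incremental gain $\gamma$ is $\Theta(T/\gamma^2)$ for $\gamma^\star<\gamma\le\sqrt T/\log T$, where $\gamma^\star$ is the optimal $\Hinf$ level (Corollary \ref{cor:law}). Robustness in this sense forces linear regret, however loose the bound $\gamma$ is.
\item Let $p=1$. Sublinear regret is attained at every gain above an explicit level $\Gamma$ (Theorem \ref{thm:scalarup}). This level is the largest $\Hinf$ norm in the class, computed with the regret part of the cost counted twice. It is the exact threshold for a scalar input under a nonvanishing condition, and for every plant in the limit of a small class (Theorem \ref{thm:scalarlow}).
\item In the first case, a bound on the response with a linear and a quadratic term in the gap is compatible with sublinear regret. The coefficient of the linear term cannot be arbitrarily small (Proposition \ref{prop:linear}).
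\end{itemize}
We finish by evaluating the threshold for the plant used in \cite{source}.

\textit{Notation}: The Euclidean and Frobenius norms are written $|\cdot|$. Signals are indexed by $\mathbb Z$, with $\ell_2$ norm $\|\cdot\|$, inner product $\langle\cdot,\cdot\rangle$ and $\ell_1$ norm $\|\cdot\|_1$. A subscript $T$ restricts the sum to $0\le t<T$. A filter $f$ acts by $(fw)_t=\sum_jf_jw_{t-j}$, and it is strictly causal if $f_j=0$ at all lags $j\le0$. Its frequency response is $f(\omega)=\sum_jf_j\mathrm e^{-\mathrm ij\omega}$, with peak spectral norm $\|f\|_\infty$. The symbol $\int$ denotes the average over $\omega\in[-\pi,\pi]$, and $t_+=\max\{t,0\}$. Constants $c>0$ depend only on the plant, the cost and the benchmark class, and may change between lines.

\section{PRELIMINARIES}

The plant and the cost are
\begin{equation}
x_{t+1}=Ax_t+Bu_t+Ew_t,\quad x_0=0,\qquad
J_T=x_T^\top Px_T+\sum_{t=0}^{T-1}\bigl(x_t^\top Qx_t+u_t^\top Ru_t\bigr),
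\end{equation}
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $w_t\in\mathbb R^p$. We assume that $Q\succeq0$, $R\succ0$, $(A,B)$ is stabilizable, $(A,Q)$ is detectable, and $E$ has full column rank. The model in \cite{source} has $E=I$. The matrix $P$ is the stabilizing solution of the LQR Riccati equation. Put
\[
\Sigma=R+B^\top PB,\qquad K=\Sigma^{-1}B^\top PA,\qquad F=A-BK,\qquad C=\Sigma^{-1/2}B^\top .
\]
We describe the input by its deviation from the LQR, $v_t=-\Sigma^{1/2}(u_t+Kx_t)$, and write the cost as $J_T(v,w)$. We set $v_t=0$ for $t<0$.

Past disturbances can be recovered from the states. A \textit{controller} $\pi$ is therefore any sequence of maps $v_t=\pi_t(w_0,\dots,w_{t-1})$. It may be nonlinear and time-varying, with unlimited memory. The set $\cW_T$ consists of the disturbances that vanish outside $[0,T)$ and satisfy $|w_t|\le1$. Other amplitudes are covered by scaling.

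\subsection{The Incremental $\Hinf$ Problem}

For two disturbances $w,w'$, write $v=\pi(w)$ and $v'=\pi(w')$, and let $\Delta$ denote an unprimed quantity minus the primed one. The controller has \textit{incremental gain at most $\gamma$} if
\begin{equation}\label{eq:gain}
J_T(\Delta v,\Delta w)\le\gamma^2\|\Delta w\|^2\qquad\text{for all $T$ and all }w,w'\in\cW_T .
\end{equation}
Since the plant is linear, the left side is the cost of the difference between the two trajectories. For a stabilizing linear time-invariant controller, the least such $\gamma$ is the closed-loop $\Hinf$ norm. The infimum of these norms is $\gamma^\star$.

\subsection{Regret Definition}

Fix $r>0$ and $0<\rho<1$. The benchmark class consists of the linear controllers $v=\theta w$ with $\theta$ in
\[
\cP=\{\theta\text{ real and strictly causal}:\ |\theta_j|\le r\rho^j\text{ for all }j\ge1\}.
\]
These are disturbance-action controllers \cite{agarwal,foster} with no truncation of the memory. The LQR is $\theta=0$. A feedback $u_t=-K'x_t$ has $\theta_j=\Sigma^{1/2}(K'-K)(A-BK')^{j-1}E$. Thus any bounded, uniformly exponentially stabilizing family of gains lies in some $\cP$.

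For a class $\cC$ of linear controllers, define the policy regret and its least value under \eqref{eq:gain} by
\[
\Reg_T(\pi,\cC)=\sup_{w\in\cW_T}\ \sup_{\theta\in\cC}\ \bigl[J_T(\pi(w),w)-J_T(\theta w,w)\bigr],\qquad
\Reg^\star_T(\gamma,\cC)=\inf_{\pi\text{ satisfying }\eqref{eq:gain}}\Reg_T(\pi,\cC).
\]
The infimum of the empty set is $+\infty$.

\subsection{Decomposition of the Cost}

Let $G$ be the filter from $w$ to $(Q^{1/2}x,R^{1/2}u)$ under the LQR. Define the filters $L$ and $N$ by
\[
(Lw)_t=\sum_{j\ge0}L_{-j}w_{t+j},\qquad L_{-j}=C(F^\top)^jPE,\qquad N=G^*G-L^*L .
\]
Their coefficients decay exponentially. The following completion of squares is standard; see \cite{goel,foster,sabag}.

\begin{lemma}\label{lem:cost}
We have $N(\omega)\succeq0$. For all $v$ and all $w$ supported on $[0,T)$,
\begin{equation}\label{eq:cost}
J_T(v,w)=\|Gw\|^2+\|v\|_T^2-2\langle v,Lw\rangle_T
=\langle w,Nw\rangle+\sum_{t=-\infty}^{T-1}|v_t-(Lw)_t|^2 .
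\end{equation}
\end{lemma}

\textit{Proof}: Put $\zeta_t=Ax_t+Bu_t=Fx_t-C^\top v_t$. The Riccati equation gives $x_t^\top Qx_t+u_t^\top Ru_t+\zeta_t^\top P\zeta_t=x_t^\top Px_t+|v_t|^2$. Summing, and using $x_{t+1}=\zeta_t+Ew_t$,
\[
J_T=\sum_{t=0}^{T-1}\bigl(|v_t|^2+2\zeta_t^\top PEw_t+w_t^\top E^\top PEw_t\bigr).
\]
The part of $\zeta_t$ that depends on $v$ is $-\sum_{s\le t}F^{t-s}C^\top v_s$, and $J_T(0,w)=\|Gw\|^2$. This proves \eqref{eq:cost}. Now take $v=Lw$ on $[0,T)$, and shift a finitely supported $w$ far to the right. The sum in \eqref{eq:cost} tends to zero, so $\langle w,Nw\rangle\ge0$. \hfill$\square$

The clairvoyant controller is thus $v=Lw$, and the dynamic regret is $\|v-Lw\|_T^2$. If $L=0$, the LQR is optimal for every disturbance and there is nothing to learn. Under \eqref{eq:gain}, the lemma gives
\begin{equation}\label{eq:dv}
\|\Delta v-L\Delta w\|_T\le\gamma\|\Delta w\|,\qquad \|\Delta v\|_T\le(\gamma+\|L\|_\infty)\|\Delta w\|.
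\end{equation}
The first inequality is a gap bound around every forecast $w'$: the square root of the dynamic regret changes by at most $\gamma\|w-w'\|$. In the other direction, $\sqrt{J_T}$ is a seminorm, so
\begin{equation}\label{eq:conv}
J_T(\Delta v,\Delta w)^{1/2}\le\|G\|_\infty\|\Delta w\|+\|\Delta v\|_T .
\end{equation}

\section{REGRET BOUNDS FOR VECTOR DISTURBANCES}

\subsection{A Worst-Case Pair of Disturbances}

We use disturbances with a strong component and a weak one of size $\varepsilon$. A perturbation of size $\varepsilon^2$ makes the weak component informative about the future of the strong one. A controller with small regret must respond by changing its input by order $\varepsilon$. This is a dynamic counterpart of the sensitivity of ill-conditioned least squares problems with a large residual \cite{wedin}.

Let $a,a',b\in\mathbb R^p$ satisfy $|a|+|a'|\le\frac12$, $|b|=1$ and $L_0a'=0$. For scalar signals $s,\eta$ that vanish at negative times, consider
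\begin{equation}\label{eq:probe}
w_t=as_t-a's_{t-1}+\varepsilon b\eta_t .
\end{equation}
Put $g_j=L_{-j}a-L_{-j-1}a'$ for $j\ge0$. We require two conditions.
\begin{itemize}
\item[(C1)] Some $g_j$ is nonzero. Let $k$ be the first such index, and put $g=g_k$.
\item[(C2)] There is a linear controller $\theta^\circ$ whose response to \eqref{eq:probe} is $\kappa\varepsilon g\sum_{i\ge0}d_i\eta_{t-1-i}$, where $0<\kappa\le1$, $d_0=1$ and $D:=\sum_id_i^2<\infty$.
\end{itemize}

\begin{lemma}\label{lem:pair}
Assume (C1) and (C2). Let $0<\varepsilon\le\frac12$, $\alpha:=\kappa D\varepsilon\le1$ and $T':=T-k-2\ge1$, and put $\mu=\alpha|g|\sqrt{T'/3}$. Suppose that $\pi$ is continuous on $\cW_T$, and that on this set
\[
\|\Delta w\|\le\tfrac12\varepsilon\alpha\sqrt{T'}\quad\Longrightarrow\quad\|\Delta v\|_T\le\frac{\mu}{4D}.
\]
Then $\Reg_T(\pi,\{0,\theta^\circ\})\ge\mu^2/(25D^2)$.
\end{lemma}

\textit{Proof}: Draw independent pairs $(\eta'_t,s_{t+k+1})$ for $0\le t<T'$. In each pair, $\eta'_t$ is uniform on $[-1,1]$, and $s_{t+k+1}\in\{-1,1\}$ has conditional mean $\alpha\eta'_t$. Define
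\[
\eta_t=\eta'_t-\tfrac\alpha2s_{t+k+1}\bigl(1-(\eta'_t)^2\bigr),
\]
and set all other entries of $s,\eta,\eta'$ to zero. Given $s_{t+k+1}$, the variable $\eta'_t$ has density $(1+\alpha s_{t+k+1}x)/2$. The corresponding distribution function, evaluated at $\eta'_t$, equals $(1+\eta_t)/2$. Hence $\eta_t$ is uniform and independent of $s_{t+k+1}$.

Let $w$ and $w'$ be given by \eqref{eq:probe} with $(s,\eta)$ and $(s,\eta')$. Both lie in $\cW_T$, and $\|\Delta w\|\le\frac12\varepsilon\alpha\sqrt{T'}$. Since $L_0a'=0$,
\[
(Lw)_t=\sum_{j\ge k}g_js_{t+j}+\varepsilon\sum_{j\ge0}L_{-j}b\,\eta_{t+j},
\]
and likewise for $w'$. Write $\Reg$ for the regret in the statement.

The entries of $s$ and $\eta$ are independent and centered, so $(Lw)_t$ has mean zero given their past. Comparing with $\theta=0$ in \eqref{eq:cost} gives $\EE\|v\|_T^2\le\Reg$. By the hypothesis,
\begin{equation}\label{eq:small}
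\bigl(\EE\|v'\|_T^2\bigr)^{1/2}\le\sqrt\Reg+\frac\mu{4D}.
\end{equation}

Next condition on $(s_i,\eta'_i)_{i<t}$. Every term of $(Lw')_t$ except $gs_{t+k}$ belongs to a pair of which neither member has been observed. The conditional mean of $(Lw')_t$ is therefore $q_t=\alpha g\eta'_{t-1}$, and $\EE\|q\|_T^2=\mu^2$. For $v^\circ=\theta^\circ w'$, condition (C2) and $\kappa\varepsilon=\alpha/D$ give
\[
\EE\langle v^\circ,q\rangle_T=\mu^2/D,\qquad \EE\|v^\circ\|_T^2\le\mu^2/D .
\]
Comparing with $\theta^\circ$ in \eqref{eq:cost}, and using \eqref{eq:small},
\[
\Reg\ \ge\ \frac{\mu^2}D-2\EE\langle v',q\rangle_T\ \ge\ \frac{\mu^2}{2D}-2\mu\sqrt\Reg .
\]
Since $D\ge1$ and $\frac1{25}+\frac25<\frac12$, this forces $\sqrt\Reg\ge\mu/(5D)$. \hfill$\square$

\subsection{Regret Analysis}

\subsubsection{Lower bound}
Two fixed benchmarks suffice. Under the conditions of part (ii) below, both can be static state feedbacks.

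\begin{theorem}\label{thm:lower}
Let $p\ge2$ and $L\ne0$.
\begin{itemize}
\item[(i)] There are $\theta^\circ\in\cP$, $c>0$ and $T_0$ such that
\begin{equation}\label{eq:lower}
\Reg^\star_T(\gamma,\{0,\theta^\circ\})\ge\frac{cT}{(\gamma+\|L\|_\infty)^2}\qquad\text{for all }\gamma>0,\ T\ge T_0 .
\end{equation}
\item[(ii)] Suppose also that $E=I$, $Q\succ0$ and $(A,B)$ is controllable. Suppose that $\ker K\ne\{0\}$ or that $F$ has a proper nonzero real invariant subspace, as is the case whenever $m<n$ or $n\ge3$. Then every neighborhood of $K$ contains a stabilizing $K'$ such that \eqref{eq:lower} holds, for some $c$ and $T_0$, with $\theta^\circ$ the feedback $u_t=-K'x_t$.
\end{itemize}
\end{theorem}

\textit{Proof}: We first verify (C1) and (C2). For (i), take $a'=0$, and take $a$ with $|a|=\frac12$ and $L_{-j}a\ne0$ for some $j$. Choose $b\perp a$. Let $\theta^\circ_1=\kappa gb^\top$ be the only nonzero coefficient of $\theta^\circ$, with $\kappa=\min\{1,r\rho/|g|\}$. Then (C2) holds with $D=1$.

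For (ii), suppose first that $F$ has a proper nonzero invariant subspace $\mathcal V$. Take a small nonzero $a\in\mathcal V$ and $a'=0$, so that $g_j=C(F^\top)^jPa$. Otherwise take a small nonzero $a\in\ker K$, and put $a'=Fa$ and $\mathcal V=\mathbb Ra$. The identities $B^\top PF=RK$ and $P-F^\top PF=Q+K^\top RK$ then give $L_0a'=0$ and $g_j=C(F^\top)^jQa$. In both cases (C1) follows from controllability and $P\succeq Q\succ0$.

Choose $b\perp\mathcal V$ and $K'=K+\kappa\Sigma^{-1/2}gb^\top$. For small $\kappa$, the matrix $F'=A-BK'$ is stable. It agrees with $F$ on $\mathcal V$. The part of the state driven by $s$ therefore stays in $\mathcal V$; in the second case it equals $as_{t-1}$. The response $v_t=\kappa gb^\top x_t$ is unaffected by this part, so (C2) holds with $d_i=b^\top(F')^ib$.

Now put $\bar\gamma=\gamma+\|L\|_\infty$ and $\varepsilon=|g|/(4D\bar\gamma)$. Since $|g|\le\|L\|_\infty/2$, both $\varepsilon$ and $\alpha$ are at most $\frac18$. Moreover $\frac12\bar\gamma\varepsilon\alpha\sqrt{T'}=\sqrt3\mu/(8D)\le\mu/(4D)$. By \eqref{eq:dv}, Lemma \ref{lem:pair} applies to every controller satisfying \eqref{eq:gain}. It gives
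\[
\Reg^\star_T(\gamma,\{0,\theta^\circ\})\ge\frac{\kappa^2|g|^4\,(T-k-2)}{1200\,D^2\,\bar\gamma^2}.
\]
Take $T_0=2(k+2)$. \hfill$\square$

\textit{Remark}: The proof uses \eqref{eq:gain} only at the horizon $T$. Under the same assumptions, any deterministic algorithm with regret $O(\sqrt T)$ against these two benchmarks has incremental gain $\Omega(T^{1/4})$ over that horizon. Regret $O(\log T)$ requires gain $\Omega(\sqrt{T/\log T})$.

\subsubsection{Upper bound}
The rate in \eqref{eq:lower} is attained by restarted ridge regression. The predictor is that of Vovk, Azoury and Warmuth \cite{vovk,azoury}, which was used for control in \cite{foster}. We replace its unavailable targets by truncated ones, as in \cite{li}. The new step is to bound its sensitivity to the whole disturbance, which enters both the targets and the regressors.

\begin{theorem}\label{thm:upper}
Let $p\ge1$ and $\gamma>\gamma^\star$. There is a controller $\pi$, independent of $T$, that satisfies \eqref{eq:gain} even without the amplitude bound on $w,w'$, and for which
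\[
\Reg_T(\pi,\cP)\le c\Bigl(\frac T{\gamma^2}+\log^2(2+\gamma)\Bigr)\qquad\text{for all }T.
\]
\end{theorem}

\textit{Proof}: \textit{The controller.} Fix $\nu\ge4$, and put $M=\lceil\nu\log^2\nu\rceil$ and $\lambda=M/\nu$. Divide time into epochs of length $M$. Let $\phi_t=(\rho^{j/2}w_{t-j})_{j\ge1}$. Up to time $T$ only $pT$ of its coordinates can be nonzero, so we work in that dimension. For $t$ in the epoch starting at $t_0$, let $\Phi_t$ have rows $\phi_{t_0}^\top,\dots,\phi_t^\top$. Define
\[
V_t=\lambda I+\Phi_t^\top\Phi_t,\qquad\psi_t=V_t^{-1}\phi_t,\qquad h_t=\Phi_t\psi_t,\qquad\ell_t=\phi_t^\top\psi_t<1,
\]
with $V_{t_0-1}=\lambda I$. The entries of $h_t$ are $h_{ts}=\phi_s^\top V_t^{-1}\phi_t$ for $t_0\le s\le t$. They satisfy $|h_t|\le1$ and, since $V_t\succeq V_s$, also $|h_{ts}|\le\sqrt{\ell_t\ell_s}$.

Let $y=Lw$ and $\xi_t=\sum_{j\ge0}(F^\top)^jPEw_{t+j}$. The part of $y_s$ that is known at time $t\ge s$ is
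\[
y_{s|t}=\sum_{j=s}^{t-1}L_{s-j}w_j=y_s-C(F^\top)^{t-s}\xi_t .
\]
Both $|y_s|$ and $|y_{s|t}|$ are at most $Y:=\sum_j|L_{-j}|$. The controller takes $v_t$ to be the projection onto the ball of radius $Y$ of
\[
\hat y_t=\sum_{s=t_0}^th_{ts}y_{s|t}=(\mathbf Hy)_t-\delta_t,\qquad\text{where}\quad
(\mathbf Hz)_t=\sum_{s=t_0}^th_{ts}z_s,\quad \delta_t=\sum_{s=t_0}^th_{ts}C(F^\top)^{t-s}\xi_t .
\]
This depends only on $w_0,\dots,w_{t-1}$.

Sums over $t$ now run over one epoch, cut off at $T$. For any vector sequence $z$ and any matrix $\Theta$,
\begin{equation}\label{eq:btl}
\sum_t|z_t-(\mathbf Hz)_t|^2\le\lambda|\Theta|^2+\sum_t|z_t-\Theta\phi_t|^2 .
\end{equation}
This is the be-the-leader inequality \cite{cbl}. Indeed, the minimizer $\Theta_t$ of $\lambda|\Theta|^2+\sum_{s=t_0}^t|z_s-\Theta\phi_s|^2$ satisfies $\Theta_t\phi_t=(\mathbf Hz)_t$, and the minimum grows by at least $|z_t-\Theta_t\phi_t|^2$ at step $t$. Taking $\Theta=0$ shows that $I-\mathbf H$ is a contraction.

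\textit{Regret.} Since $|\xi_t|\le c$ and $F$ is stable, $\sum_t|\delta_t|\le c\sum_t\ell_t$. Also $\ell_t=1-\det V_{t-1}/\det V_t$. Hadamard's inequality then gives
\[
\sum_t\ell_t\le\sum_t\log\frac{\det V_t}{\det V_{t-1}}\le p\sum_{j\ge1}\log(1+\nu\rho^j)\le c\log^2\nu .
\]
The projection is nonexpansive and fixes $y_t$, so $|v_t-y_t|^2\le|(\mathbf Hy)_t-y_t|^2+4Y|\delta_t|$. Each $\theta\in\cP$ has $(\theta w)_t=\Theta\phi_t$ for some $\Theta$ with $|\Theta|^2\le r^2\rho/(1-\rho)$. By \eqref{eq:cost} and \eqref{eq:btl}, an epoch contributes at most $c(\lambda+\log^2\nu)\le c\log^2\nu$ to the regret. There are at most $1+T/M$ epochs, so
\begin{equation}\label{eq:regnu}
\Reg_T(\pi,\cP)\le c\,(T/\nu+\log^2\nu).
\end{equation}

\textit{Gain.} Let a dot denote the derivative at $w\in\cW_T$ in a direction $\dot w$. Differentiating $h_t=\Phi_tV_t^{-1}\phi_t$ gives
\begin{equation}\label{eq:hdot}
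\dot h_t=(I-\Phi_tV_t^{-1}\Phi_t^\top)\,\dot\Phi_t\psi_t+\Phi_tV_t^{-1}\bigl(\dot\phi_t-(\mathbf H\dot\phi)_t\bigr).
\end{equation}
The matrices $I-\Phi_tV_t^{-1}\Phi_t^\top$ and $\Phi_tV_t^{-1}$ have spectral norms at most $1$ and $\lambda^{-1/2}$. The Sherman--Morrison formula gives $\psi_t\psi_t^\top\preceq V_{t-1}^{-1}-V_t^{-1}$, and so $\sum_t\psi_t\psi_t^\top\preceq I/\lambda$. If $\Phi$ is the last matrix $\Phi_t$ of the epoch, it follows that
\[
\sum_t|\dot\Phi_t\psi_t|^2\le\sum_t|\dot\Phi\psi_t|^2\le|\dot\Phi|^2/\lambda .
\]
The second term of \eqref{eq:hdot} obeys the same bound, because $I-\mathbf H$ is a contraction. Therefore $\sum_t|\dot h_t|^2\le4|\dot\Phi|^2/\lambda$.

The derivative of $\hat y_t$ is
\[
\sum_s\dot h_{ts}y_{s|t}+(\mathbf H\dot y)_t-\sum_sh_{ts}C(F^\top)^{t-s}\dot\xi_t .
\]
The first term is at most $Y\sqrt M|\dot h_t|$, the last is at most $c|\dot\xi_t|$, and $\mathbf H$ has norm at most $2$. Each of $\|\dot\phi\|,\|\dot y\|,\|\dot\xi\|$ is at most $c\|\dot w\|$. Summing squares over all epochs, the derivative of $\hat y$ has norm at most $c\sqrt{M/\lambda}\,\|\dot w\|$. Since $\cW_T$ is convex, we obtain $\|\Delta v\|_T\le c\sqrt\nu\|\Delta w\|$.

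To cover unbounded disturbances, project each $w_t$ onto the unit ball before computing $v$. This preserves the last inequality. By \eqref{eq:conv}, the incremental gain is at most $c_1\sqrt\nu$ for a constant $c_1$.

If $\gamma\ge2c_1$, take $\nu=\gamma^2/c_1^2$ in \eqref{eq:regnu}. If $\gamma^\star<\gamma<2c_1$, use a linear controller of norm at most $\gamma$ instead. Its regret is at most its cost, which is at most $\gamma^2T\le16c_1^4T/\gamma^2$. \hfill$\square$

\begin{corollary}\label{cor:law}
Let $p\ge2$ and $L\ne0$. There are $c_-,c_+>0$ such that, for all large $T$,
\[
c_-\frac T{\gamma^2}\le\Reg^\star_T(\gamma,\cP)\le c_+\frac T{\gamma^2}\qquad\text{whenever }\ \gamma^\star<\gamma\le\frac{\sqrt T}{\log T}.
\]
\end{corollary}

\textit{Proof}: A strictly causal filter cannot cancel any coefficient of $L$. Lemma \ref{lem:cost} thus gives $\gamma^\star>0$, and so $\gamma+\|L\|_\infty\le c\gamma$. In the stated range, $\log^2(2+\gamma)\le cT/\gamma^2$. Apply Theorems \ref{thm:lower} and \ref{thm:upper}. \hfill$\square$

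\section{THE THRESHOLD FOR SCALAR DISTURBANCES}

Let $p=1$. For a nonempty class $\cC\subseteq\cP$, define
\begin{equation}\label{eq:Gamma}
\beta(\cC)^2=\sup_{\theta\in\cC,\ \omega}\bigl[N(\omega)+|\theta(\omega)-L(\omega)|^2\bigr],\qquad
\Gamma(\cC)^2=\sup_{\theta\in\cC,\ \omega}\bigl[N(\omega)+2|\theta(\omega)-L(\omega)|^2\bigr].
\end{equation}
By Lemma \ref{lem:cost}, $\beta(\cC)$ is the largest closed-loop $\Hinf$ norm in the class. Since $N\ge0$,
\[
\beta(\cC)\le\Gamma(\cC)\le\sqrt2\,\beta(\cC).
\]

\subsection{A Windowed Gradient Controller}

We cut the disturbance into overlapping pieces, so that the analysis can be done one frequency at a time. For $0<\kappa<1$, let $\tau(t)=\kappa(1+t_+)^{4/5}$. For integers $k\ge0$, put
\[
\chi_k(t)=\cos\bigl(\tfrac\pi2(\tau(t)-k)\bigr)\ \text{ if }|\tau(t)-k|<1,\qquad\chi_k(t)=0\ \text{ otherwise}.
\]
Then $\sum_k\chi_k(t)^2=1$. The window $\chi_k$ is nonzero at no more than $b_k:=4\kappa^{-5/4}(k+1)^{1/4}$ nonnegative times. Regard it as a multiplication operator, and write $f^\chi=\sum_k\chi_kf\chi_k$ for a filter $f$. The next lemma is a discrete form of IMS localization \cite{cfks}.

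\begin{lemma}\label{lem:ims}
If $\sum_jj^2|f_j|\le M$, then $f-f^\chi$ has $\ell_2$ operator norm at most $2M\kappa^2$. Moreover $\|(f-f^\chi)w\|_1\le4MT^{3/5}$ for all $w\in\cW_T$.
\end{lemma}

\textit{Proof}: The $(t,s)$ entry of $f-f^\chi$ is $f_{t-s}$ multiplied by
\[
1-\sum_k\chi_k(t)\chi_k(s)=\frac12\sum_k\bigl(\chi_k(t)-\chi_k(s)\bigr)^2\le\frac{\pi^2}8\bigl(\tau(t)-\tau(s)\bigr)^2\le\frac{2\kappa^2(t-s)^2}{(1+s_+)^{2/5}} .
\]
The first inequality holds because the vector $(\chi_k)_k$ moves at speed $\pi/2$ as a function of $\tau$. The second uses $|x^{4/5}-y^{4/5}|\le|x-y|\max\{x,y\}^{-1/5}$ for $x,y>0$. Young's convolution inequality gives the first claim. Summing over $t$ and over $0\le s<T$ gives the second. \hfill$\square$

\begin{theorem}\label{thm:scalarup}
Let $p=1$, let $\cC\subseteq\cP$ be nonempty, and let $\gamma>\Gamma(\cC)$. There is a controller $\pi$, independent of $T$, that satisfies \eqref{eq:gain} and has $\Reg_T(\pi,\cC)=O(T^{3/5})$. The implied constant may depend on $\gamma$.
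\end{theorem}

\textit{Proof}: Only the last step uses $p=1$. Constants $c$ do not depend on $\kappa$, while those in $O(\cdot)$ may.

\textit{The controller.} Work in the Hilbert space of real strictly causal filters with norm $\|\theta\|_\rho^2=\sum_j\rho^{-j}|\theta_j|^2$. In this space $\cP$ is bounded, closed and convex, and $\|\theta\|_\infty\le c\|\theta\|_\rho$. Replace $\cC$ by its closed convex hull, which does not change $\Gamma(\cC)$. Put
\[
w^k=\chi_kw,\qquad f_k(\theta)=\|(\theta-L)w^k\|^2,\qquad\lambda_k=b_k\sqrt{k+1}/\kappa .
\]
Starting from a fixed $\theta^0=\theta^1\in\cC$, define
\begin{equation}\label{eq:ogd}
g^k=\nabla f_k(\theta^k),\qquad
\theta^{k+2}=\operatorname{proj}_{\cC}\Bigl(\frac{\lambda_k\theta^k-g^k}{\lambda_{k+2}}\Bigr),\qquad
v=\sum_k\chi_k\,\theta^kw^k .
\end{equation}
This is projected gradient descent \cite{zinkevich}, stabilized as in \cite{fang}, and run separately on the even and odd windows. Window $k$ ends before window $k+2$ begins, so $v_t$ depends only on $w_0,\dots,w_{t-1}$.

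Let $e^k=(\theta^k-L)w^k$ and $\bar e=\sum_k\chi_ke^k$. By direct substitution and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:synth}
v-Lw=\bar e+(L^\chi-L)w,\qquad\|\bar e\|^2\le\sum_k\|e^k\|^2 .
\end{equation}
Both relations also hold for the differences between two runs. The gradient satisfies $\langle g^k,\vartheta\rangle_\rho=2\langle\vartheta w^k,e^k\rangle$ for every $\vartheta$, and hence
\begin{equation}\label{eq:dg}
\langle\Delta g^k,\vartheta\rangle_\rho=2\langle\vartheta w^k,\Delta e^k\rangle+2\langle\vartheta\,\Delta w^k,e'^k\rangle .
\end{equation}
Since $\|w^k\|^2,\|w'^k\|^2\le b_k$, it follows that
\begin{equation}\label{eq:gbound}
\|g^k\|_\rho\le cb_k,\qquad\|\Delta g^k\|_\rho^2\le cb_k\bigl(\|\Delta e^k\|^2+\|\Delta w^k\|^2\bigr).
\end{equation}

\textit{Regret.} Fix $\theta\in\cC$. The point projected in \eqref{eq:ogd} is a convex combination of $\theta^k-g^k/\lambda_k$ and $0$. Therefore
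\[
\lambda_{k+2}\|\theta^{k+2}-\theta\|_\rho^2\le\lambda_k\|\theta^k-\theta\|_\rho^2-2\langle g^k,\theta^k-\theta\rangle_\rho+\frac{\|g^k\|_\rho^2}{\lambda_k}+(\lambda_{k+2}-\lambda_k)\|\theta\|_\rho^2 .
\]
Only windows with $k\le k_T:=\lceil T^{4/5}\rceil$ meet $[0,T)$. Summing and using the convexity of $f_k$,
\[
\sum_k\bigl(f_k(\theta^k)-f_k(\theta)\bigr)\le c\lambda_{k_T+2}+c\sum_{k\le k_T}\frac{b_k^2}{\lambda_k}=O(k_T^{3/4})=O(T^{3/5}).
\]
The signals in \eqref{eq:synth} have uniformly bounded entries. Lemma \ref{lem:ims} thus gives
\[
\|v-Lw\|^2\le\sum_kf_k(\theta^k)+cT^{3/5}.
\]
Applied to $(\theta-L)^*(\theta-L)$, whose coefficients decay uniformly over $\cP$, the same lemma gives
\[
\sum_kf_k(\theta)\le\|(\theta-L)w\|^2+cT^{3/5}.
\]
The part of $(\theta-L)w$ at times $t\ge T$ has energy at most $c$. The regret bound now follows from \eqref{eq:cost}.

\textit{Comparison of two runs.} The next estimate is modeled on the energy argument for the LMS algorithm \cite{lms}, in which the regressors are fixed. Here they differ between the runs. Since the projection is nonexpansive and $\lambda_{k+2}\ge\lambda_k$,
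\[
\lambda_{k+2}\|\Delta\theta^{k+2}\|_\rho^2\le\lambda_k\|\Delta\theta^k\|_\rho^2-2\langle\Delta g^k,\Delta\theta^k\rangle_\rho+\|\Delta g^k\|_\rho^2/\lambda_k .
\]
Put $Z^2=\sum_k\|\Delta e^k\|^2$. Sum over $k$, and use $\Delta\theta^0=\Delta\theta^1=0$, \eqref{eq:gbound} and $b_k/\lambda_k\le\kappa$. This gives
\begin{equation}\label{eq:passive}
\sum_k\langle\Delta g^k,\Delta\theta^k\rangle_\rho\le c\kappa\bigl(Z^2+\|\Delta w\|^2\bigr).
\end{equation}
Also, by \eqref{eq:cost}, \eqref{eq:synth} and Lemma \ref{lem:ims},
\begin{equation}\label{eq:JZ}
J_T(\Delta v,\Delta w)\le\langle\Delta w,N\Delta w\rangle+\bigl(Z+c\kappa^2\|\Delta w\|\bigr)^2 .
\end{equation}

\textit{Gain for $p=1$.} For vectors $e,e'\in\mathbb C^m$ and scalars $z,z'\in\mathbb C$, expanding both sides shows that
\begin{equation}\label{eq:identity}
|ez-e'z'|^2+|e\bar z-e'\bar z'|^2=2\operatorname{Re}\bigl[(e-e')^*(e|z|^2-e'|z'|^2)\bigr]+2\operatorname{Re}(e^*e')\,|z-z'|^2 .
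\end{equation}
Apply this at each frequency, with $e=\theta^k-L$, $e'=\theta'^k-L$, and $z,z'$ the Fourier transforms of $w^k,w'^k$. The first term on the left integrates to $\|\Delta e^k\|^2$, and the second is nonnegative. The first term on the right integrates to $\langle\Delta g^k,\Delta\theta^k\rangle_\rho$. By \eqref{eq:Gamma}, $2\operatorname{Re}(e^*e')\le\Gamma^2-N$, where $\Gamma=\Gamma(\cC)$. Summing over $k$ and using \eqref{eq:passive},
\[
Z^2\le c\kappa\bigl(Z^2+\|\Delta w\|^2\bigr)+\Gamma^2\|\Delta w\|^2-\langle\Delta w,N^\chi\Delta w\rangle .
\]
For small $\kappa$ this implies $Z\le c\|\Delta w\|$. Substituting back and applying Lemma \ref{lem:ims} to $N$,
\[
Z^2+\langle\Delta w,N\Delta w\rangle\le(\Gamma^2+c\kappa)\|\Delta w\|^2 .
\]
By \eqref{eq:JZ}, the squared incremental gain is at most $\Gamma^2+c\kappa$. This is less than $\gamma^2$ for small $\kappa$. \hfill$\square$

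\textit{Remark}: The level $\gamma$ is guaranteed on the amplitude-bounded set in \eqref{eq:gain}. If $w_t$ is saturated before $v$ is computed, then \eqref{eq:dv} and \eqref{eq:conv} give the larger gain $\gamma+\|L\|_\infty+\|G\|_\infty$ for disturbances of any amplitude.

\subsection{Necessity of the Level $\Gamma$}

The factor $2$ in \eqref{eq:Gamma} has a simple cause. Add to the disturbance a faint copy of its own future. The past then becomes informative, and a controller with small regret must react. Its reaction is a delayed echo that carries as much error energy as the copy itself.

Call a continuous, even, strictly positive function $S(\omega)$ a \textit{spectrum}, and write $\|f\|_S^2=\int|f|^2S$. Let $\mathcal S$ be the closure in this norm of the strictly causal filters with finitely many coefficients. Let $\Pi$ be the orthogonal projection onto $\mathcal S$. Since $S$ is even, $\Pi$ preserves real coefficients. The \textit{Wiener filter} for $S$ is $\Pi L$. If $\xi$ is a centered stationary Gaussian process with spectrum $S$, then $((\Pi L)\xi)_t$ is the conditional mean of $(L\xi)_t$ given $(\xi_s)_{s<t}$.

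\begin{lemma}\label{lem:echo}
Let $p=1$. Let $\theta$ be the Wiener filter for a spectrum $S$, with $|\theta_j|<r\rho^j$ for all $j\ge1$. If $\gamma<\Gamma(\{\theta\})$, then $\liminf_T\Reg^\star_T(\gamma,\cP)/T>0$.
\end{lemma}

\textit{Proof}: Suppose that, along a sequence $T\to\infty$, there are controllers that satisfy \eqref{eq:gain} and have regret at most $o(T)$. We show that $\gamma\ge\Gamma(\{\theta\})$.

\textit{Perturbation of the Wiener filter.} Put $e=\theta-L$, so that $\Pi e=0$. Let $h$ be a real scalar filter with finitely many coefficients, all at negative lags. Multiplication by $\bar h$ maps $\mathcal S$ into itself, so $\Pi(eh)=0$.

For small $\kappa>0$, let $\theta'$ be the Wiener filter for $S'=|1+\kappa h|^2S$. The norms $\|\cdot\|_S$ and $\|\cdot\|_{S'}$ agree up to a factor $1+O(\kappa)$, and they define the same space $\mathcal S$. With $q=|1+\kappa h|^2-1$, the normal equation $\Pi[(\theta'-L)(1+q)]=0$ reads
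\[
\theta'-\theta=-\Pi(eq)-\Pi\bigl((\theta'-\theta)q\bigr).
\]
Since $q=\kappa(h+\bar h)+O(\kappa^2)$ uniformly in $\omega$, we obtain, in the norm $\|\cdot\|_S$,
\begin{equation}\label{eq:expand}
\theta'=\theta+\kappa\dot\theta+O(\kappa^2),\qquad\dot\theta:=-\Pi(e\bar h).
\end{equation}
Fix $\varepsilon>0$, and choose a real strictly causal $\tilde\theta$ with finitely many coefficients and $\|\tilde\theta-\dot\theta\|_S\le\varepsilon$. For small $\kappa$, the filter $\vartheta=\theta+\kappa\tilde\theta$ lies in $\cP$, and $\|\vartheta-\theta'\|_{S'}\le\kappa\varepsilon+O(\kappa^2)$.

\textit{Two disturbances.} Let $\xi$ be a centered stationary Gaussian process with spectrum $S$, and put $\xi'=(1+\kappa h)\xi$. For $\sigma>0$, obtain $w,w'\in\cW_T$ by clipping $\sigma\xi,\sigma\xi'$ to $[-1,1]$ and restricting them to $[0,T)$. Write $\rms z^2=\EE\|z\|_T^2/T$. Below, $o(1)$ refers to the limit $T\to\infty$ followed by $\sigma\to0$.

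For any filter $f$ with summable coefficients,
\begin{equation}\label{eq:clip}
\rms{fw/\sigma-f\xi}=o(1),\qquad\rms{fw'/\sigma-f\xi'}=o(1).
\end{equation}
Indeed, the clipping error divided by $\sigma$ tends to zero in mean square as $\sigma\to0$. The restriction to $[0,T)$ causes a root mean square error at time $t$ of order $\sum_{|j|\ge\min\{t+1,T-t\}}|f_j|$, and the average of its square tends to zero.

Compare the controller with $\theta$ on $w$ and with $\vartheta$ on $w'$. By \eqref{eq:cost} and \eqref{eq:clip},
\[
\rms{v/\sigma-L\xi}\le\|\theta-L\|_S+o(1),\qquad\rms{v'/\sigma-L\xi'}\le\|\vartheta-L\|_{S'}+o(1).
\]
The inputs $v_t$ and $v'_t$ are functions of the past of $\xi$ and of $\xi'$, respectively. The orthogonality property of conditional means therefore gives
\[
\rms{v/\sigma-\theta\xi}=o(1),\qquad\rms{v'/\sigma-\theta'\xi'}\le\|\vartheta-\theta'\|_{S'}+o(1).
\]
By \eqref{eq:expand}, $(\theta'-L)(1+\kappa h)-e=\kappa(eh+\dot\theta)+O(\kappa^2)$. Hence
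\[
\rms{(\Delta v-L\Delta w)/\sigma}\ge\kappa\|eh+\dot\theta\|_S-\kappa\varepsilon-O(\kappa^2)-o(1).
\]
Take expectations in \eqref{eq:gain}, use \eqref{eq:cost} and \eqref{eq:clip}, and divide by $\sigma^2\kappa^2T$. Let $T\to\infty$, $\sigma\to0$, $\kappa\to0$ and $\varepsilon\to0$, in this order. Since $eh$ is orthogonal to $\dot\theta\in\mathcal S$, the result is
\begin{equation}\label{eq:echo}
\int N|h|^2S+\|eh\|_S^2+\|\Pi(e\bar h)\|_S^2\le\gamma^2\int|h|^2S .
\end{equation}

\textit{Choice of $h$.} Let $h_0$ be a real cosine polynomial, and take $h=\mathrm e^{\mathrm i\ell\omega}h_0$ with $\ell$ a large integer. Then $|h|=|h_0|$. The function $eh_0$ can be approximated by trigonometric polynomials. Each of these lies in $\mathcal S$ after multiplication by $\mathrm e^{-\mathrm i\ell\omega}$, once $\ell$ is large. Thus $\|\Pi(e\bar h)\|_S\to\|eh_0\|_S$ as $\ell\to\infty$, and \eqref{eq:echo} gives
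\[
\int\bigl(N+2|e|^2-\gamma^2\bigr)h_0^2\,S\le0 .
\]
The integrand is even, and cosine polynomials are dense in the even continuous functions. It follows that $N+2|e|^2\le\gamma^2$ at every frequency. \hfill$\square$

\begin{theorem}\label{thm:scalarlow}
Let $p=1$.
\begin{itemize}
\item[(i)] If $\gamma<\Gamma(\{0\})$, then $\Reg^\star_T(\gamma,\cP)=\Omega(T)$. Moreover $\Gamma(\cP)-\Gamma(\{0\})\le\sqrt2\,r\rho/(1-\rho)$.
\item[(ii)] Suppose that $m=1$ and that $\theta(\omega)\ne L(\omega)$ for all $\theta\in\cP$ and all $\omega$. Then $\Gamma(\cP)$ is the exact threshold:
\[
\Reg^\star_T(\gamma,\cP)=\Omega(T)\ \text{ if }\gamma<\Gamma(\cP),\qquad
\Reg^\star_T(\gamma,\cP)=O(T^{3/5})\ \text{ if }\gamma>\Gamma(\cP).
\]
\end{itemize}
\end{theorem}

\textit{Proof}: The Wiener filter for $S=1$ is $\theta=0$, so Lemma \ref{lem:echo} gives the first claim of (i). The second follows from the triangle inequality and $\|\theta\|_\infty\le r\rho/(1-\rho)$.

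For (ii), we show that every $\theta\in\cP$ is a Wiener filter. The function $1-\theta/L$ avoids $(-\infty,0]$. Otherwise $s\theta(\omega)=L(\omega)$ for some $\omega$ and some $s\in(0,1]$, although $s\theta\in\cP$. Its principal logarithm $f$ is therefore smooth, with real summable coefficients. Let $f_+$ be the part of $f$ at positive lags. Then $S=\exp(-f_+-\bar f_+)$ is a spectrum, and
\[
(L-\theta)S=L\exp(f-f_+-\bar f_+).
\]
The right side has no coefficient at a positive lag, which means that $\Pi(L-\theta)=0$.

If $\gamma<\Gamma(\cP)$, then $\gamma<\Gamma(\{s\theta\})$ for some $\theta\in\cP$ and $0<s<1$. Apply Lemma \ref{lem:echo} to $s\theta$. The case $\gamma>\Gamma(\cP)$ is Theorem \ref{thm:scalarup}. \hfill$\square$

\textit{Remark}: The factor $\sqrt2$ cannot be reduced. For $A=0$ and $B=E=Q=1$, we have $|L|^2=1/(1+R)$ and $N=R/(1+R)$. Thus $\beta(\cP)\to1$ as $r\to0$, while sublinear regret requires $\gamma^2\ge\Gamma(\{0\})^2=(2+R)/(1+R)$. This tends to $2$ as $R\to0$.

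\subsection{Comparison with Vector Disturbances}

The identity \eqref{eq:identity} needs $z$ to be a scalar. Without it, the response acquires a term that is linear in the gap. No controller with sublinear regret can avoid that term.

\begin{proposition}\label{prop:linear}
Let $p\ge2$ and $L\ne0$. Consider the requirement
\begin{equation}\label{eq:modulus}
J_T(\Delta v,\Delta w)\le k_1\sqrt T\,\|\Delta w\|+k_2\|\Delta w\|^2\qquad\text{for all $T$ and all }w,w'\in\cW_T .
\end{equation}
For some finite $k_1,k_2$, it is met by a controller with $\Reg_T(\pi,\cP)=O(T^{3/5})$. There is also $k_0>0$ such that every controller meeting it with $k_1\le k_0$ and finite $k_2$ has $\Reg_T(\pi,\cP)=\Omega(T)$.
\end{proposition}

\textit{Proof}: Use \eqref{eq:ogd} with $\cC=\cP$. Its regret bound, \eqref{eq:passive} and \eqref{eq:JZ} hold for every $p$. In \eqref{eq:dg}, take $\vartheta=\Delta\theta^k$ and substitute $\Delta\theta^kw^k=\Delta e^k-(\theta'^k-L)\Delta w^k$. This gives
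\[
\langle\Delta g^k,\Delta\theta^k\rangle_\rho\ge2\|\Delta e^k\|^2-c\|\Delta w^k\|\bigl(\|w^k\|+\|w'^k\|\bigr).
\]
Summing and using \eqref{eq:passive} with small $\kappa$, we get $Z^2\le c\sqrt T\|\Delta w\|+c\|\Delta w\|^2$. Then \eqref{eq:JZ} gives \eqref{eq:modulus}.

For the converse, take the data from the proof of Theorem \ref{thm:lower}(i), with $T\ge T_0$ and $\varepsilon$ left free. The pairs in Lemma \ref{lem:pair} have $\|\Delta w\|\le c\varepsilon^2\sqrt T$, while $\mu$ is of order $\varepsilon\sqrt T$. By \eqref{eq:modulus} and Lemma \ref{lem:cost}, the controller is continuous, and on these pairs
\[
\|\Delta v\|_T/\mu\le c\sqrt{k_1}+c\bigl(\sqrt{k_2}+\|L\|_\infty\bigr)\varepsilon .
\]
Choose $k_0$ so that the first term is at most $\frac18$, and then $\varepsilon$ so that the second is too. Since $D=1$, Lemma \ref{lem:pair} gives regret at least $c\varepsilon^2T$. \hfill$\square$

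\section{NUMERICAL EXAMPLE}

For the plant $A=B=E=Q=R=1$ used in \cite{source}, the threshold has a closed form. Let $\varphi=(1+\sqrt5)/2$. Then
\[
P=\varphi,\qquad F=\varphi^{-2},\qquad L(\omega)=\frac1{1-F\mathrm e^{\mathrm i\omega}},\qquad N=F|L|^2 .
\]
Put $\bar r=r\rho/(1-\rho)$. The condition of Theorem \ref{thm:scalarlow}(ii) holds when $\bar r<1/(1+F)\approx0.72$. Both suprema in \eqref{eq:Gamma} are attained at $\omega=0$ by $\theta_j=-r\rho^j$, so
\[
\beta(\cP)^2=1+(\varphi+\bar r)^2,\qquad\Gamma(\cP)^2=1+2(\varphi+\bar r)^2 .
\]
For $\bar r=0.1$, the values are as follows.
\begin{center}
\begin{tabular}{lc}
\hline
$\Hinf$ norm of the feedback $u_t=-x_t$ & $1.414$\\
$\Hinf$ norm of the LQR & $1.902$\\
Largest $\Hinf$ norm in $\cP$ & $1.988$\\
Threshold gain for sublinear regret against $\cP$ & $2.627$\\
\hline
\end{tabular}
\end{center}
Every benchmark has gain below $2$. Yet every controller with incremental gain at most $2.62$ has linear regret, while gain $2.63$ permits sublinear regret. Two decoupled copies of this plant have $p=2$. Their class $\cP$ contains controllers that couple the copies, and by Theorem \ref{thm:lower} no finite gain permits sublinear regret against it.

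\section{CONCLUSIONS}

When the $\Hinf$ bound is required to hold between any two disturbances, adaptation cannot in general remove its conservatism. With two or more disturbance components and $L\ne0$, a gain $\gamma>\gamma^\star$ costs an average regret of order $\gamma^{-2}$ in the long run. With a scalar disturbance, learning is compatible with any gain above $\sqrt2$ times that of the benchmark class.

The exact scalar threshold remains open outside the conditions of Theorem \ref{thm:scalarlow}(ii), where we have only placed it between $\Gamma(\{0\})$ and $\Gamma(\cP)$. We have not shown that the level $\Gamma(\cP)$ can be approached without an amplitude bound, and we do not claim that the rate $T^{3/5}$ is optimal. Output feedback and unknown dynamics are natural next cases.

\end{document}
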